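\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\tod}{\xrightarrow[N\to\infty]{\mathcal{D}}}

\begin{document}

\begin{center}
{\Large\textsc{The domain of attraction of the normal law\\ for $U$-statistics on bipartite networks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

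\paragraph{Abstract.}
The known limit theorems for $U$-statistics of a row-column exchangeable matrix require a square-integrable kernel. We give a necessary and sufficient condition for asymptotic normality that applies to every measurable kernel and every normalizing sequence. Nothing is assumed about moments or degeneracy, and the numbers of rows and columns may grow at different polynomial rates. The condition bears on an explicit truncation of the kernel. We also determine the possible rates of convergence to any limit with finite variance. At the non-degenerate rates, such a limit must be Gaussian and the usual studentization is valid. \\
Examples show that asymptotic normality can hold for non-integrable kernels, and that it can hold for integrable kernels with a variance that differs from the classical formula.

\paragraph{Keywords.} bipartite networks, $U$-statistics, row-column exchangeability, domain of attraction, heavy tails, Central Limit Theorem

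\section{Introduction}

Many summaries of a weighted network are averages, over all small submatrices, of products or ratios of edge weights. These products and ratios can have very heavy tails. For an average of i.i.d.\ variables, the classical normal convergence criterion decides whether a Gaussian approximation holds, using a tail probability, a truncated mean and a truncated variance \cite{GK}. This paper proves a criterion of that kind for averages over submatrices.

\paragraph{Networks and $U$-statistics.}
Let $Y=(Y_{ij})_{i,j\ge1}$ be the weighted adjacency matrix of a bipartite network. We assume that $Y$ is row-column exchangeable (RCE): permuting finitely many rows, or finitely many columns, leaves its law unchanged. We also assume that it is dissociated: submatrices with no common row and no common column are independent. Fix $p,q\ge1$ and a real Borel function $h$ on $p\times q$ matrices, invariant under permutations of rows and of columns. The statistic of interest is
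\[
U^h_{m,n}=\binom mp^{-1}\binom nq^{-1}\sum_{\mathbf i,\mathbf j}h(Y_{\mathbf i,\mathbf j}),
\]
where $\mathbf i$ ranges over the $p$-subsets of $\{1,\dots,m\}$ and $\mathbf j$ over the $q$-subsets of $\{1,\dots,n\}$. Given dimensions $(m_N,n_N)$, write $U^h_N=U^h_{m_N,n_N}$. The regime $m_N+n_N=N$, $m_N/N\to\rho\in(0,1)$ is called \emph{balanced}.

\paragraph{Limit theorems for square-integrable kernels.}
Le Minh, Donnet, Massol and Robin \cite{LDMR} proved that, in the balanced regime, if $\E h^2<\infty$ and $V^h>0$, then
\begin{equation}\label{eq:source}
\sqrt N(U^h_N-\E h)\tod\mathcal N(0,V^h),\qquad V^h=\frac{p^2}{\rho}\V[\E[h\mid\xi_1]]+\frac{q^2}{1-\rho}\V[\E[h\mid\eta_1]].
\end{equation}
Here $\xi_1$ and $\eta_1$ are the latent variables of a row and a column. They also constructed an estimator of $V^h$. Building on \cite{JN}, Le Minh \cite{LM24} obtained Gaussian limits in degenerate cases. He then identified all the limits for a fixed square-integrable kernel, and studied inference for laws varying with $N$ \cite{LM26}. Barthel and Jentsch \cite{BJ} treat generalized $U$-statistics whose kernels depend on the sample size. All these results start from an orthogonal decomposition of the kernel in $L^2$.

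\paragraph{Weaker moment conditions and converses.}
For non-degenerate $U$-statistics of i.i.d.\ observations, it is enough that the first projection be square integrable and that $\E|h|^{4/3}<\infty$ \cite{KB}. First projections in the domain of attraction of the normal law are allowed in \cite{CSW,Nas}, where the studentized results assume $\E|h|^{5/3}<\infty$. These conditions are only sufficient. Gin\'e and Zinn \cite{GZ} proved a converse at the completely degenerate rate, where a second moment is necessary. Lata{\l}a and Zinn \cite{LZ} characterized the strong law for kernels multiplied by products of random signs. Their recursive truncation is the closest precedent for ours.

\paragraph{Contribution.}
Theorem~\ref{th:main} characterizes the kernels $h$ and sequences $a_N$ for which $(U^h_N-b_N)/a_N$ is asymptotically standard normal for some $b_N$. It removes the moment and non-degeneracy assumptions of \eqref{eq:source}, and replaces balanced growth by regular variation. Theorem~\ref{th:rigid} covers all limits with finite variance. In the balanced regime, the rate is always $N^{-d/2}$ times a slowly varying sequence, with $d\in\{1,\dots,p+q\}$. The choice $Y_{ij}=X_i$ gives the same results for i.i.d.\ $U$-statistics of any order, for which we know of no published criterion of this generality.

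The proof has two main steps. The first is a two-sided estimate of the size in probability of an arbitrary $U$-statistic. As there are no random signs, the truncation creates conditional means that must be controlled, and these can carry the whole limit. The second step compares the truncations at different sample sizes. The kernel and the law of $Y$ are fixed throughout, and limits with infinite variance are not studied.

\paragraph{Outline.}
Section~\ref{sec:ahk} sets up the latent representation and a family of conditional norms. Section~\ref{sec:trunc} defines the truncation. The main theorems are in Section~\ref{sec:clt}, and studentization is treated in Section~\ref{sec:var}. Section~\ref{sec:ex} gives tail conditions and examples. The auxiliary results of Sections~\ref{sec:ahk}--\ref{sec:clt} are proved in the appendices.

\section{Aldous-Hoover-Kallenberg representation and conditional norms}\label{sec:ahk}

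\paragraph{Representation.}
By \cite[Corollary 7.23]{Kal}, we may assume that $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$, where $\phi$ is Borel and all the $\xi_i,\eta_j,\zeta_{ij}$ are independent and uniform on $[0,1]$.

A \emph{node} is a row or a column. A set $S$ of $r$ rows and $c$ columns has \emph{type} $(r,c)$. Its variables are the $\xi_i,\eta_j,\zeta_{ij}$ with all indices in $S$, and they generate the $\sigma$-algebra $\A_S$. We write $\E_S$ and $\Pp_S$ for integration over all other variables, so that $\E_S\E_T=\E_{S\cap T}$. A \emph{block} is a set of type $(p,q)$. We denote by $K$ the block of the first $p$ rows and $q$ columns, and put $k=p+q$. Relabelings send rows to rows and columns to columns, and $\subset$ allows equality.

From now on, a \emph{kernel} is a real Borel function $g$ of the variables of $K$ that is invariant under relabelings of $K$. Its copy on a block $I$ is $g_I$, and $U^g=U^g_{m,n}$ is the average of these copies. We view $h$ as a kernel in this sense. Conversely, every kernel comes from some $h$ and $Y$, as one sees by taking $\phi$ to be a Borel isomorphism.

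\paragraph{Notations.}
The positive constants $C$ and $\kappa$ depend only on $p,q$ and may change from line to line. The symbol $\asymp$ means comparable up to such constants. We always assume $m,n\ge n_0$, for a large enough $n_0=n_0(p,q)$. Let $W$ consist of the first $m$ rows and $n$ columns, and $W^*$ of the first $2m$ rows and $2n$ columns. For $S$ of type $(r,c)$ and a node set $W'$, put
\[
w_S=m^rn^c,\qquad \Sigma^g_S(W')=\frac1{w_K}\sum_{\text{blocks }I:\ S\subset I\subset W'}g_I .
\]
Thus $\Sigma^g_\emptyset(W)$ equals $U^g$ times a deterministic factor in $[\kappa,1]$.

\paragraph{Hoeffding-type decomposition.}
For an integrable kernel $g$ and $T\subset I$, the projection $\pr_Tg=\sum_{R\subset T}(-1)^{|T\setminus R|}\E_Rg_I$ does not depend on the block $I$. We have $g_I=\sum_{T\subset I}\pr_Tg$, and $\E_R\pr_Tg=0$ unless $T\subset R$. This is the decomposition of \cite{LDMR}. For $g\in L^2$ its terms are orthogonal, so
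\begin{equation}\label{eq:var}
\sigma(g)^2:=\V[U^g]=\sum_{(r,c)\ne(0,0)}\binom pr^2\binom qc^2\binom mr^{-1}\binom nc^{-1}\E[(\pr_{T_{r,c}}g)^2],
\end{equation}
where $r\le p$, $c\le q$, and $T_{r,c}$ is any set of type $(r,c)$.

\paragraph{Conditional norms.}
For $S\subset K$ and a function $g$ of the variables of $K$, define the $\A_S$-measurable seminorm
\[
\|g\|_S^2=\sum_{S\subset T\subset K}\frac{\E_S[(\E_Tg)^2]}{w_Sw_T},\qquad \|g\|=\|g\|_\emptyset .
\]
Note that $\|g\|_K=|g|/w_K$ and that $w_S\,\E\|g\|_S^2\le\|g\|^2$. These seminorms control the moments of the partial sums, in the spirit of the inequalities of \cite{GLZ}.

\begin{lemma}\label{lem:mom}
Let $S\subset K$ and $W'\in\{W,W^*\}$. Let $g\in L^2(\A_K)$ be invariant under the relabelings of $K$ that fix each node of $S$. For $I\supset S$, define $g_I$ by a relabeling that fixes each node of $S$.
\begin{enumerate}
\item We have $\E_S[\Sigma^g_S(W')^2]\asymp\|g\|_S^2$.
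\item Suppose that $g$ is bounded and that $\|g\|_T\le\Lambda$ for all $S\subset T\subset K$, where $\Lambda$ is $\A_S$-measurable. Then, for every even $s\ge2$, $\E_S[\Sigma^g_S(W')^s]\le C_s\Lambda^{s-2}\|g\|_S^2$, with $C_s$ depending only on $p,q,s$.
\end{enumerate}
\end{lemma}

In particular, every square-integrable kernel satisfies
\begin{equation}\label{eq:norm}
\|g\|^2\asymp\E[(U^g)^2]=(\E g)^2+\sigma(g)^2 .
\end{equation}

\section{Truncation of $U$-statistics on RCE matrices}\label{sec:trunc}

A set of nodes can affect $U^f$ through one huge kernel value, through many moderate values, or through a large conditional mean. The truncation below accounts for all three.

\begin{definition}\label{def:trunc}
Let $f$ be any kernel and $t>0$. Define events $B_S\in\A_S$, for $S\subset K$, by decreasing induction on $|S|$:
\begin{gather*}
f^S=f\prod_{S\subsetneq T\subset K}\one_{B_T^c},\qquad
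B^S_T=B_T\setminus\bigcup_{S\subsetneq R\subsetneq T}B_R,\qquad
\pi_S=\sum_{S\subsetneq T\subset K}w_{T\setminus S}\,\Pp_S(B^S_T),\\
B_S=\{\pi_S+t^{-2}\|f^S\|_S^2>1\}.
\end{gather*}
We call $f^\emptyset$ the truncation of $f$ at level $t$, and the number $\pi_\emptyset$ its cost.
\end{definition}

The induction starts from $B_K=\{|f|>tw_K\}$. Hence $f^S$ is bounded for $S\ne K$, and all the integrals exist. The construction commutes with relabelings. Therefore $f^\emptyset$ is a kernel, $f^S$ has the invariance required in Lemma~\ref{lem:mom}, and $B_T$ and $B^S_T$ make sense for subsets of any block.

\begin{remark}
Let $p=q=1$ and $\check f=f\one_{\{|f|\le tmn\}}$. The event attached to the row is
\[
B_{\rm row}=\Big\{n\Pp(B_K\mid\xi_1)+\frac{\E[\check f\mid\xi_1]^2+n^{-1}\E[\check f^2\mid\xi_1]}{t^2m^2}>1\Big\},
\]
and $B_{\rm col}$ is analogous. The cost is $m\Pp(B_{\rm row})+n\Pp(B_{\rm col})+mn\Pp(B_K\setminus(B_{\rm row}\cup B_{\rm col}))$.
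\end{remark}

\begin{lemma}\label{lem:trunc}
Let $S\subset K$.
\begin{enumerate}
\item We have $\Pp_S(f_I\ne f^S_I\text{ for some block }I\text{ with }S\subset I\subset W^*)\le2^k\pi_S$.
\item On $\{\pi_S\le1\}$, we have $\|f^S\|_T\le Ct$ for all $S\subsetneq T\subset K$.
\end{enumerate}
\end{lemma}

\paragraph{Square functions.}
To bound the cost, we must rule out cancellations among the large terms of $U^f$. For this purpose, set
\[
Q^f_S=\sum_{S\subset T\subset W^*}\Sigma^f_T(W^*)^2,\qquad Q^f_*=\max_{v\in W^*}Q^f_{\{v\}} .
\]
Clearly $Q^f_S\ge Q^f_T$ when $S\subset T$. As in \cite{GZ,LZ}, we pass from a sum to a sum of squares by hypercontractivity. Here the auxiliary randomness comes from subsampling the nodes.

\begin{lemma}\label{lem:square}
\begin{enumerate}
\item For every kernel $f$ and every $t>0$, $\Pp(Q^f_\emptyset>t^2)\le C\,\Pp(|U^f|>\kappa t)$.
\item For a kernel $g\in L^2$, $\E Q^g_\emptyset\le C\|g\|^2$. If $g$ is bounded and $\|g\|_S\le\Lambda$ for all $S\ne\emptyset$ and a constant $\Lambda$, then $\E[(Q^g_*)^2]\le C\Lambda^2\|g\|^2$.
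\end{enumerate}
\end{lemma}

The next proposition shows that the truncation loses only constant factors. It holds for every kernel and all $m,n\ge n_0$.

\begin{proposition}\label{prop:two}
Let $f^\emptyset$ be the truncation of $f$ at level $t$ and $\pi_\emptyset$ its cost. Then
\begin{gather}
\min(1,\pi_\emptyset)\le C\,\Pp(Q^f_*>\kappa t^2),\qquad \min(1,\pi_\emptyset)\le C\,\Pp(|U^f|>\kappa t),\label{eq:cost}\\
\E\min\big(1,t^{-2}(U^f)^2\big)\asymp\min\big(1,\pi_\emptyset+t^{-2}\|f^\emptyset\|^2\big).\label{eq:two}
\end{gather}
\end{proposition}

\section{Asymptotic normality}\label{sec:clt}

A positive sequence $(x_N)$ is \emph{regularly varying} with index $\alpha$ if, for every $\lambda>1$, $x_M/x_N=(M/N)^\alpha+o(1)$ uniformly in $N\le M\le\lambda N$. It is \emph{slowly varying} if $\alpha=0$. We assume that $(m_N)$ and $(n_N)$ are regularly varying with indices $\alpha>0$ and $\beta>0$, on which the constants may now depend. In the balanced regime, $\alpha=\beta=1$. A subscript $N$, as in $\sigma_N(g)$, $\|g\|_N$, $\|g\|_{S,N}$ or $W^*_N$, refers to the dimensions $(m_N,n_N)$.

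The \emph{degree} of a set $T$ of type $(r,c)$ is $\deg T=\alpha r+\beta c$. Let $\mathbb D$ be the set of degrees of the nonempty subsets of $K$. For $d\in\mathbb D$, put
\[
g^{(d)}=\sum_{T\subset K,\ \deg T=d}\pr_Tg .
\]
We call $d$ \emph{linear} if all the sets in this sum are singletons. The smallest degree, $\min(\alpha,\beta)$, is always linear. In the balanced regime, $\mathbb D=\{1,\dots,k\}$ and the only linear degree is $1$.

Given $a_N>0$ and $\theta\in\mathbb R$, let $h_N$ be the truncation of $h-\theta$ at level $a_N$ for the dimensions $(m_N,n_N)$, and let $\pi_N$ be its cost. Consider the conditions
\begin{gather}
\pi_N\to0,\qquad \frac{\E h_N}{a_N}\to0,\qquad\frac{\sigma_N(h_N)}{a_N}\to1,\tag{C}\label{C}\\
a_N^{-4}\,\E[(U^{h_N}_N)^4]\to3.\tag{F}\label{F}
\end{gather}
By \eqref{eq:var}, condition \eqref{C} involves only integrals over the variables of one block. Condition \eqref{F} involves integrals over at most four blocks.

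\begin{theorem}\label{th:main}
Let $Y$ be a dissociated RCE matrix, $h$ any kernel and $(a_N)$ any positive sequence.
\begin{enumerate}
\item There exist constants $b_N$ such that
\[
\frac{U^h_N-b_N}{a_N}\tod\mathcal N(0,1)
\]
if and only if \eqref{C} and \eqref{F} hold for some $\theta\in\mathbb R$. One can then take $b_N=\theta$.
\item Under \eqref{C}, there is a $d\in\mathbb D$ such that $N^{d/2}a_N$ is slowly varying and $\sigma_N(h_N-h_N^{(d)})=o(a_N)$.
\item If this $d$ is linear, then \eqref{F} follows from \eqref{C}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:rigid}
Suppose that $(U^h_N-b_N)/a_N$ converges in distribution to a variable $Z$ with mean $0$ and variance $1$. Then \eqref{C} holds for some $\theta$ with $b_N-\theta=o(a_N)$, and $Z$ has finite moments of all orders.
\end{theorem}

The two theorems immediately give the following complete form of \eqref{eq:source}, because its hypothesis on $a_N$ excludes $d\ge2$.

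\begin{corollary}\label{cor:nondeg}
In the balanced regime, suppose that $\limsup N^\gamma a_N>0$ for some $\gamma<1$, as is the case for $a_N=\sqrt{V/N}$. The following are equivalent:
\begin{enumerate}
\item for some $(b_N)$, $(U^h_N-b_N)/a_N$ converges in distribution to a law with variance $1$;
\item for some $\theta$, $(U^h_N-\theta)/a_N$ converges in distribution to $\mathcal N(0,1)$;
\item for some $\theta$, condition \eqref{C} holds.
\end{enumerate}
\end{corollary}

The proofs go through an intermediate notion of approximation and three lemmas, which are proved in Appendix~\ref{app:clt}.

\begin{definition}
A sequence $(g_N)$ of square-integrable kernels is admissible if:
\begin{enumerate}
\item[(A1)] with probability tending to one, $g_N$ and $h$ agree on all blocks of $W^*_N$;
\item[(A2)] $\sigma_N(g_N)/a_N\to1$;
\item[(A3)] for every $\delta>0$, there are $t<\infty$ and bounded kernels $g'_N$ such that, for large $N$,
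\[
\|g_N-\E g_N-g'_N\|_N\le\delta a_N\qquad\text{and}\qquad\|g'_N\|_{S,N}\le ta_N\quad\text{for all }S\subset K.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exist}
Under \eqref{C}, the sequence $(\theta+h_N)$ is admissible. Under the hypothesis of Theorem~\ref{th:rigid}, there is an admissible sequence with $\E g_N-b_N=o(a_N)$.
\end{lemma}

\begin{lemma}\label{lem:struct}
Let $(g_N)$ be admissible. There are $d\in\mathbb D$, $\theta\in\mathbb R$, numbers $\delta_N\to0$ and bounded kernels $\tilde g_N=\tilde g_N^{(d)}$ such that $N^{d/2}a_N$ is slowly varying,
\[
\|g_N-\theta-\tilde g_N\|_N=o(a_N),\qquad\text{and}\qquad\|\tilde g_N\|_{S,N}\le\delta_Na_N\quad\text{for all }S\ne\emptyset .
\]
\end{lemma}

\begin{lemma}\label{lem:normal}
In the setting of Lemma~\ref{lem:struct}, let $\tilde X_N=U_N^{\tilde g_N}/a_N$. If $d$ is linear, or if $\E\tilde X_N^4\to3$, then $\tilde X_N$ converges in distribution to $\mathcal N(0,1)$.
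\end{lemma}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:rigid}]
Suppose first that an admissible sequence $(g_N)$ exists. Take $d,\theta,\tilde g_N$ from Lemma~\ref{lem:struct}, and define $h_N$ and $\pi_N$ with this $\theta$. On the event in (A1),
\[
Q_*^{h-\theta}\le2Q_\emptyset^{g_N-\theta-\tilde g_N}+2Q_*^{\tilde g_N}.
\]
The right-hand side is $o_P(a_N^2)$ by Lemma~\ref{lem:square}, so \eqref{eq:cost} gives $\pi_N\to0$.

Put $X'_N=U^{h_N}_N/a_N$. By Lemma~\ref{lem:trunc}, $\|h_N\|_{S,N}\le Ca_N$ for $S\ne\emptyset$ and large $N$, and
\begin{equation}\label{eq:equiv}
\frac{U^h_N-\theta}{a_N}=X'_N+o_P(1)=\tilde X_N+o_P(1).
\end{equation}
As $\E\tilde X_N^2\to1$, the sequence $(X'_N)$ is tight. Lemma~\ref{lem:mom} gives $\E[(X_N')^4]\le C(1+\E[(X_N')^2])\E[(X_N')^2]$. If $\E[(X_N')^2]$ were unbounded, the Paley--Zygmund inequality would contradict tightness. Hence $\|h_N\|_N=O(a_N)$, and Lemma~\ref{lem:mom} shows that $(X'_N)$ and $(\tilde X_N)$ are bounded in every $L^s$, $s<\infty$. Therefore
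\begin{equation}\label{eq:Ls}
X'_N-\tilde X_N\to0\quad\text{in every }L^s,\ s<\infty .
\end{equation}
Since $\tilde X_N$ is centered, \eqref{C} follows. By orthogonality, we also get $\sigma_N(h_N-h_N^{(d)})\le\sigma_N(h_N-\tilde g_N)=o(a_N)$.

Under the hypothesis of Theorem~\ref{th:rigid}, Lemma~\ref{lem:exist} provides an admissible sequence, and $b_N-\theta=(b_N-\E g_N)+(\E g_N-\theta)=o(a_N)$. So $X'_N$ converges to $Z$ in distribution and with all moments. This proves Theorem~\ref{th:rigid} and the necessity of \eqref{C} and \eqref{F}.

Conversely, suppose that \eqref{C} holds with a constant $\theta_0$, and use the admissible sequence given by Lemma~\ref{lem:exist}. Then $\theta-\theta_0=o(a_N)$ and $a_N\to0$, so $\theta=\theta_0$. Part 2 of Theorem~\ref{th:main} has been obtained above. If \eqref{F} holds, then $\E\tilde X_N^4\to3$ by \eqref{eq:Ls}, and Lemma~\ref{lem:normal} with \eqref{eq:equiv} gives the normal limit. If $d$ is linear, Lemma~\ref{lem:normal} applies without \eqref{F}, and convergence of moments then yields \eqref{F}.
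\end{proof}

\begin{remark}
Condition \eqref{F} cannot be dropped in general. If $Y_{ij}$ is the product of a random sign attached to $i$ and one attached to $j$, then $\sqrt{mn}$ times the mean of the matrix tends to a product of two independent standard Gaussian variables. Condition \eqref{C} holds in this example by Theorem~\ref{th:rigid}.
\end{remark}

\section{Estimation of the asymptotic variance}\label{sec:var}

The normalization $a_N$ contains an unknown slowly varying factor. When $d$ is linear, the estimator of \cite{LDMR} recovers it. Let $\widehat\mu_i$ and $\widehat\nu_j$ be the averages of $g_I$ over the blocks of $W$ containing row $i$ and column $j$, respectively. Set
\[
\widehat\sigma_N(g)^2=\frac{p^2}{m(m-1)}\sum_{i=1}^m(\widehat\mu_i-U^g)^2+\frac{q^2}{n(n-1)}\sum_{j=1}^n(\widehat\nu_j-U^g)^2,\qquad (m,n)=(m_N,n_N).
\]
In the balanced regime, $N\widehat\sigma_N(h)^2$ is the estimator $\widehat V^h_N$ of \cite{LDMR}, with $m_N/N$ in place of $\rho$.

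\begin{proposition}\label{prop:stud}
If \eqref{C} holds and $d$ is linear, then $\widehat\sigma_N(h)/a_N\to1$ in probability and
\[
\frac{U^h_N-\theta}{\widehat\sigma_N(h)}\tod\mathcal N(0,1).
\]
\end{proposition}

\begin{proof}
The map $g\mapsto\widehat\sigma_N(g)$ is a seminorm that vanishes on constants. The mean of the $\widehat\mu_i$ is $U^g$, and $|\widehat\mu_i|\le Cm|\Sigma^g_{\{i\}}(W)|$. The analogous facts hold for columns. Lemma~\ref{lem:mom} thus gives
\[
\E[\widehat\sigma_N(g)^2]\le C\sum_{v\in W}\E[\Sigma^g_{\{v\}}(W)^2]\le C\|g\|_N^2 .
\]
By (A1) and Lemma~\ref{lem:struct}, $\widehat\sigma_N(h)=\widehat\sigma_N(\tilde g_N)+o_P(a_N)$.

As $d$ is linear,
\begin{equation}\label{eq:linear}
U_N^{\tilde g_N}=\sum_{v\in W}\omega_v,\qquad \omega_i=\frac pm\,\pr_{\{i\}}\tilde g_N\ \text{ for a row }i,\qquad\omega_j=\frac qn\,\pr_{\{j\}}\tilde g_N\ \text{ for a column }j.
\end{equation}
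The $\omega_v$ are independent and centered. The term $T=S=\{v\}$ in the definition of $\|\tilde g_N\|_{S,N}$ shows that $|\omega_v|\le k\delta_Na_N$. For the kernel $\tilde g_N$, direct calculation gives
\[
\frac pm(\widehat\mu_i-U^{\tilde g_N})=\frac{m-p}{m-1}\Big(\omega_i-\frac1m\sum_{\text{rows }i'}\omega_{i'}\Big),
\]
and similarly for columns. Hence $\widehat\sigma_N(\tilde g_N)^2=\sum_v\omega_v^2+o_P(a_N^2)$. This sum has mean $(1+o(1))a_N^2$ and variance $O(\delta_N^2a_N^4)$. The first claim follows, and the second follows from Theorem~\ref{th:main} and Slutsky's theorem.
\end{proof}

\section{Tail conditions and examples}\label{sec:ex}

This section is set in the balanced regime.

\subsection{Validity of the classical variance formula}

We first adapt the sufficient condition of \cite{KB} to RCE matrices. For integrable $h$, the quantity $V^h$ in \eqref{eq:source} is well defined in $[0,\infty]$.

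\begin{proposition}\label{prop:43}
Let $h$ be integrable. Suppose that $t^{2e/(2e-1)}\Pp(|\pr_Th|>t)\to0$ as $t\to\infty$ whenever $T\subset K$ and $e=|T|\ge2$. This holds if $\E|h|^{4/3}<\infty$. For $0<V<\infty$, the sequence $\sqrt N(U^h_N-\E h)$ converges in distribution to $\mathcal N(0,V)$ if and only if $V^h=V$. In that case $N\widehat\sigma_N(h)^2\to V$ in probability.
\end{proposition}

\begin{proof}
For $e=|T|\ge2$, split $\varphi=\pr_Th$ according to whether $|\varphi|\le t:=N^{e-1/2}$. Apply to both parts the operator $\sum_{R\subset T}(-1)^{|T\setminus R|}\E_R$, which fixes $\varphi$ and is bounded on $L^1$ and $L^2$. Then average over the subsets of $W$ with the type of $T$. By orthogonality, the first average has second moment at most $O(N^{-e})\E[\varphi^2;|\varphi|\le t]=o(N^{-1})$. The second has first absolute moment at most $C\E[|\varphi|;|\varphi|>t]=o(N^{-1/2})$.

So, up to $o_P(N^{-1/2})$, $U^h_N-\E h$ is the sum of two independent averages of i.i.d.\ variables, one over the rows and one over the columns. The classical CLT and its converse give the equivalence. Corollary~\ref{cor:nondeg} and Proposition~\ref{prop:stud} give the last claim.
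\end{proof}

Below the exponent $4/3$, the first projections no longer determine the limiting variance, or even the rate.

\begin{proposition}\label{prop:hidden}
Let $L$ be any slowly varying sequence, $p=q=1$ and $h(y)=y$. There is a dissociated RCE matrix with $\E|Y_{11}|^s<\infty$ for all $0<s<4/3$ and $\E[Y_{11}\mid\xi_1]=\E[Y_{11}\mid\eta_1]=0$, for which
\[
\frac{\sqrt{n_N}}{L(N)}\,U^h_N\tod\mathcal N(0,1).
\]
\end{proposition}

\begin{proof}
For $l\ge1$, let $F_l=(2^{-l},2^{1-l}]$. Let $\varphi_l$ equal $2^{l/2}$ on one half of $F_l$, $-2^{l/2}$ on the other half, and $0$ elsewhere. With $J_l=\{l'\in\mathbb N:l-\sqrt l<l'\le l\}$, define $u_0=0$,
\[
u_l=\frac{L(2^l)}{\sqrt{|J_l|}}\sum_{l'\in J_l}\varphi_{l'},\qquad Y_{ij}=\sum_{l\ge1}2^l\one_{F_l}(\xi_i)\,(u_l-u_{l-1})(\eta_j).
\]
The $u_l$ are centered, with $\|u_l\|_{L^2}=L(2^l)$, $\|u_l-u_{l-1}\|_{L^2}=o(L(2^l))$ and $\|u_l\|_{L^\infty}=o(2^{l/2}L(2^l))$. For $1\le s<2$, we have $\|u_l\|_{L^s}^s\le2^{l(s/2-1)+o(l)}$. Thus $\E|Y_{11}|^s\le\sum_l2^{l(3s/2-2)+o(l)}$, which is finite for $s<4/3$. Both conditional means vanish, the second because $u_l\to0$ in $L^1$.

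Let $g_N$ be the series stopped at $l=M$, where $2^M/N\to\infty$. It agrees with $Y$ on $W$ with probability at least $1-m_N2^{-M}\to1$. Moreover $\E[g_N\mid\xi_1]=0$, $\E[g_N\mid\eta_1]=u_M(\eta_1)$, and
\[
\E g_N^2=\sum_{l\le M}2^l\|u_l-u_{l-1}\|_{L^2}^2=o(2^ML(2^M)^2).
\]
Let $2^M/N$ diverge so slowly that $L(2^M)\sim L(N)$, $\E g_N^2=o(NL(N)^2)$ and $\|u_M\|_{L^\infty}=o(\sqrt NL(N))$. By \eqref{eq:var},
\[
U^h_N=n_N^{-1}\sum_{j\le n_N}u_M(\eta_j)+o_P(L(N)/\sqrt N),
\]
and Lindeberg's theorem applies.
\end{proof}

\begin{remark}
For $L=1$, this example has $V^h=0$, and yet $\sqrt NU^h_N$ tends to $\mathcal N(0,1/(1-\rho))$. By Proposition~\ref{prop:stud}, $\widehat V^h_N$ converges to the correct value $1/(1-\rho)$. The example also shows that every slowly varying factor occurs in Theorem~\ref{th:main} with $d=1$. This includes factors tending to zero, which are impossible for averages of i.i.d.\ variables.
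\end{remark}

\subsection{The heaviest tails compatible with the rate $\sqrt N$}

\begin{proposition}
If $\sqrt N(U^h_N-b_N)$ has a non-degenerate normal limit, then $t^{2/k}\Pp(|h|>t)\to0$ as $t\to\infty$. Conversely, let $F$ be any random variable with $t^{2/k}\Pp(|F|>t)\to0$. Then there is a kernel with $\Pp(|h|>t)\ge\frac12\Pp(|F|>t)$ for all $t$, for which $\sqrt NU^h_N$ has a non-degenerate normal limit.
\end{proposition}

\begin{proof}
For the first claim, apply Theorem~\ref{th:main}, in which $d=1$. We have $\Pp(h-\theta\ne h_N)\le\pi_N/\min(m_N,n_N)=o(1/N)$. By \eqref{eq:var}, $\E[(\pr_Th_N)^2]$ is $O(1)$ for $|T|\le1$ and $o(N^{|T|-1})$ for $|T|\ge2$. So $\E h_N^2=o(N^{k-1})$, and Chebyshev's inequality gives $\Pp(|h-\theta|>N^{k/2})=o(1/N)$.

For the converse, generate from the latent variable of each node $v$ a random sign $\varepsilon_v$ and an independent symmetric variable $F_v$, with $|F_v|$ distributed as $|F|$. Set
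\[
h=\sum_{v\in K}\varepsilon_v+\sum_{v\in K}F_v\prod_{u\in K\setminus\{v\}}\varepsilon_u .
\]
The tail bound follows by flipping the sign of one $F_v$. Truncating at $N^k$ shows that $\sum_{v\in W}F_v^2=o_P(N^k)$. Given the $|F_v|$, the $U$-statistic of the second sum has orthogonal terms, so its conditional second moment is $O(N^{-k-1})\sum_{v\in W}F_v^2=o_P(1/N)$. The first sum provides the normal limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACP} E. Azmoodeh, S. Campese and G. Poly. Fourth moment theorems for Markov diffusion generators. \emph{J. Funct. Anal.} 266, 2014.
\bibitem{BJ} E. Barthel and C. Jentsch. Generalized $U$-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.
\bibitem{Bon} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\bibitem{CSW} M. Cs\"org\H{o}, B. Szyszkowicz and Q. Wang. Asymptotics of Studentized $U$-type processes for changepoint problems. arXiv:0711.1385.
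\bibitem{dJ} P. de Jong. A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34, 1990.
\bibitem{DP} C. D\"obler and G. Peccati. Quantitative de Jong theorems in any dimension. \emph{Electron. J. Probab.} 22, 2017.
\bibitem{Fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for $U$-statistics. arXiv:math/0003228.
\bibitem{GZ} E. Gin\'e and J. Zinn. A remark on convergence in distribution of $U$-statistics. \emph{Ann. Probab.} 22, 1994.
\bibitem{GK} B. V. Gnedenko and A. N. Kolmogorov. \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.
\bibitem{JN} S. Janson and K. Nowicki. The asymptotic distributions of generalized $U$-statistics with applications to random graphs. \emph{Probab. Theory Related Fields} 90, 1991.
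\bibitem{Kal} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{KB} V. S. Koroljuk and Yu. V. Borovskich. \emph{Theory of $U$-Statistics}. Kluwer, 1994.
\bibitem{LZ} R. Lata{\l}a and J. Zinn. Necessary and sufficient conditions for the strong law of large numbers for $U$-statistics. \emph{Ann. Probab.} 28, 2000.
\bibitem{Led} M. Ledoux. Chaos of a Markov operator and the fourth moment condition. \emph{Ann. Probab.} 40, 2012.
\bibitem{LM24} T. Le Minh. Characterization of the asymptotic behavior of $U$-statistics on row-column exchangeable matrices. arXiv:2401.07876.
\bibitem{LM26} T. Le Minh. Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\bibitem{LDMR} T. Le Minh, S. Donnet, F. Massol and S. Robin. Hoeffding-type decomposition for $U$-statistics on bipartite networks. arXiv:2308.14518.
\bibitem{Nas} M. M. Nasari. Studentized processes of $U$-statistics. arXiv:0906.5101.
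\end{thebibliography}

\appendix

\section{Three classical inequalities}

\paragraph{Paley--Zygmund.} If $0<\E X^4<\infty$, then $\Pp(X^2>\frac12\E X^2)\ge(\E X^2)^2/(4\E X^4)$.

\paragraph{Bonami \cite{Bon}.} A polynomial $X$ of degree at most $k$ in independent symmetric random signs satisfies $\E X^4\le9^k(\E X^2)^2$.

\paragraph{Finner \cite{Fin}.} Let $z_1,\dots,z_s$ be nonnegative functions of finitely many independent variables, each variable being an argument of at most $l$ of the functions. Then $\E\prod_jz_j^{1/l}\le\prod_j(\E z_j)^{1/l}$.

\section{Proofs of the results presented in Sections~\ref{sec:ahk} and~\ref{sec:trunc}}

\subsection{Moment bounds}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let two blocks $I,J\supset S$ meet in $T$. Then $g_I$ and $g_J$ are conditionally independent given $\A_T$, with the same conditional mean. So $\E_S[g_Ig_J]=\E_S[(\E_Tg_I)^2]$, which is nonnegative and depends only on the type of $T$. The number of pairs $(I,J)$ in $W'$ giving this type is of order $w_{T\setminus S}(w_K/w_T)^2=w_K^2/(w_Sw_T)$. This proves part 1.

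For part 2, fix the variables of $S$. For $S\subset T\subset I$, let
\[
\chi_T=w_T^{-1}\sum_{S\subset D\subset T}(-1)^{|T\setminus D|}\E_Dg_I .
\]
Then $\Sigma^g_S(W')=\sum_T\omega_T\chi_T$ with deterministic $\omega_T\in[0,2^k]$, the sum being over the sets $T\supset S$ contained in a block of $W'$. Also, $\chi_T$ integrates to zero over the variables attached to any one node of $T\setminus S$.

If $R$ and $D$ lie between $S$ and $T\subset K$, then $\E_R[(\E_Dg)^2]=\E_{R\cap D}[(\E_Dg)^2]\le w_Rw_T\|g\|^2_{R\cap D}$. Hence
\begin{equation}\label{eq:chi}
w_{T\setminus R}\,\E_R[\chi_T^2]\le C\max_{S\subset D\subset R}\|g\|_D^2,\qquad S\subset R\subset T\subset K.
\end{equation}
The case $\Lambda=0$ is trivial. Otherwise, after dividing $g$ by a constant multiple of $\Lambda$, we may assume that the left-hand side of \eqref{eq:chi} is always at most $1$. It remains to bound the $s$-th moment by $C_s\|g\|_S^2$.

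Consider a term $\E_S\prod_{j=1}^s\chi_{T_j}$ in its expansion. Let $R_l$ be the union of $S$ and the nodes lying in more than $l$ of the $T_j$. Then $R_s=S$, and the term vanishes unless $R_1=\bigcup_jT_j$, which we assume. Put
\[
z_{j,l}=w_{T_j\setminus R_l}\,\E_{R_l}[\chi_{T_j}^2]\in[0,1],
\]
so that $z_{j,1}=\chi_{T_j}^2$. Let $2\le l\le s$. Each node of $R_{l-1}\setminus R_l$ lies in exactly $l$ of the $T_j$. Each variable of $R_{l-1}$ that is not a variable of $R_l$ is attached to such a node, so it is an argument of at most $l$ of the $z_{j,l-1}$. Finner's inequality gives
\[
w_{R_{l-1}\setminus R_l}\,\E_{R_l}\prod_jz_{j,l-1}^{1/l}\le\prod_jz_{j,l}^{1/l}.
\]
Since $z_{j,l}^{1/l}\le z_{j,l}^{1/(l+1)}$, these bounds can be chained from $l=2$ to $l=s$. With \eqref{eq:chi}, we obtain
\[
w_{R_1\setminus S}\,\E_S\prod_j|\chi_{T_j}|\le\prod_jz_{j,s}^{1/s}\le C\|g\|_S^2 .
\]
Under relabelings that fix each node of $S$, the tuples $(T_1,\dots,T_s)$ fall into at most $C_s$ classes. Each class has at most $2^{sk}w_{R_1\setminus S}$ members. Summing over the classes proves part 2.
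\end{proof}

\subsection{Square functions}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $S$ be empty or a single node of $W^*$. Independently of the data, draw $W'$ uniformly among the subsets of $W^*$ of type $(m,n)$ that contain $S$. Write $\E'$ and $\Pp'$ for integration over auxiliary randomness.

Let $I,J\supset S$ be blocks of $W^*$. Match the nodes of $(I\cap J)\setminus S$ with distinct nodes of $W^*\setminus(I\cup J)$, rows with rows and columns with columns. Split the event $\{I\cup J\subset W'\}$ according to which of the new nodes are missing from $W'$. This gives
\[
\Pp'(I\cup J\subset W')=\sum_{S\subset T\subset I\cap J}\gamma_T .
\]
To describe $\gamma_T$, take any subset of $W^*\setminus S$ whose type is twice that of $I\setminus S$. Then $\gamma_T$ is the probability that the nodes of this subset missing from $W'$ form a prescribed set with the type of $T\setminus S$. So $\gamma_T$ depends only on the type of $T$, and it tends to $4^{-(k-|S|)}$ as $m,n\to\infty$. Expanding the square, we find
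\begin{equation}\label{eq:sub}
\E'[\Sigma^f_S(W')^2]=\sum_{T\supset S}\gamma_T\,\Sigma^f_T(W^*)^2\ge\kappa Q^f_S .
\end{equation}

For part 2, the bound on $\E Q^g_\emptyset$ follows from \eqref{eq:sub}, exchangeability and Lemma~\ref{lem:mom}. With Jensen's inequality, the same tools give
\[
\E[(Q^g_{\{v\}})^2]\le C\,\E\E'[\Sigma^g_{\{v\}}(W')^4]\le C\Lambda^2\|g\|^2/w_{\{v\}} .
\]
Summing over $v\in W^*$ completes part 2.

For part 1, take $S=\emptyset$. Let $(\varepsilon_v)_{v\in W^*}$ be independent symmetric signs and $W''=\{v:\varepsilon_v=1\}$. Then
\[
\Sigma^f_\emptyset(W'')=2^{-k}\sum_T\Sigma^f_T(W^*)\prod_{v\in T}\varepsilon_v,
\]
so $\E'[\Sigma^f_\emptyset(W'')^4]\le(Q^f_\emptyset)^2$ by Bonami's inequality. The event $G$ that $W''$ has at most $m$ rows and at most $n$ columns has probability at least $1/4$. On $G$, complete $W''$ uniformly at random to a set $W'$ of type $(m,n)$.

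By symmetry, $W'$ is uniform given $G$, and $\tau=\Pp'(I\subset W''\mid W',G)$ is the same for all $W'$ and all blocks $I\subset W'$. The proportions of added rows and columns tend to zero in probability, so $\tau\ge1/2$ for $m,n\ge n_0$. Since $\E'[\Sigma^f_\emptyset(W'')\mid W',G]=\tau\Sigma^f_\emptyset(W')$, Jensen's inequality yields
\[
\E'[\Sigma^f_\emptyset(W')^4]\le64\,(Q^f_\emptyset)^2
\]
for uniform $W'$. By \eqref{eq:sub} and the Paley--Zygmund inequality, $\Pp'(|\Sigma^f_\emptyset(W')|>\kappa t)\ge\kappa$ on $\{Q^f_\emptyset>t^2\}$. Now take expectations, noting that $\Sigma^f_\emptyset(W')$ has the law of $\Sigma^f_\emptyset(W)$ and that $|\Sigma^f_\emptyset(W)|\le|U^f|$.
\end{proof}

\subsection{Properties of the truncation}

We will use the following bound. For $S\subsetneq D\subset K$ and $S\subset R\subset D$,
\begin{equation}\label{eq:section}
w_{D\setminus R}\,\Pp_R(B^S_D)\le\begin{cases}\pi_S&\text{if }R=S,\\1&\text{if }R\ne S.\end{cases}
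\end{equation}
The cases $R=S$ and $R=D$ are immediate. In the other cases, $B^S_D\subset B_R^c\cap B^R_D$, and $\pi_R\le1$ on $B_R^c$.

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
If $f_I\ne f^S_I$, then $B_T$ occurs for some $S\subsetneq T\subset I$. For a minimal such $T$, the event $B^S_T$ occurs. At most $2^kw_{T\setminus S}$ sets of the type of $T$ lie between $S$ and $W^*$, so a union bound proves part 1.

For part 2, work on $\{\pi_S\le1\}$ and fix $T\supsetneq S$. Let $g$ be bounded, $D\supsetneq S$ and $R\supset T$. By the Cauchy--Schwarz inequality and \eqref{eq:section},
\[
\big(\E_R[g\one_{B^S_D}]\big)^2=\big(\E_R[\one_{B^S_D}\E_{R\cup D}g]\big)^2\le\Pp_{R\cap D}(B^S_D)\,\E_R[(\E_{R\cup D}g)^2]\le\frac{\E_R[(\E_{R\cup D}g)^2]}{w_{D\setminus R}} .
\]
Apply $\E_T$, divide by $w_Tw_R$ and sum over $R$. This gives $\|g\one_{B^S_D}\|_T^2\le2^k\|g\|_T^2$. So multiplication by $1-\one_{B^S_D}$ increases $\|\cdot\|_T$ by at most a constant factor. Finally,
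\[
f^S=f^T\one_{B_T^c}\prod_{S\subsetneq D\subset K}(1-\one_{B^S_D}),\qquad\|f^T\one_{B_T^c}\|_T=\one_{B_T^c}\|f^T\|_T\le t,
\]
and the product has fewer than $2^k$ factors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By scaling, take $t=1$. Write $Q_S=Q^f_S$. We prove by decreasing induction on $|S|$ that
\begin{equation}\label{eq:visible}
\Pp_S(Q_S>\kappa)\ge\kappa\quad\text{on }B_S .
\end{equation}
For $S=K$, we have $Q_K=f^2/w_K^2>1$ on $B_K$. Suppose that \eqref{eq:visible} holds with a constant $\kappa_1$ for all larger subsets of $K$. By relabeling, it then holds for their copies in $W^*$.

\emph{Step 1.} We use a second moment argument like that of the Section Lemma in \cite{LZ}. Fix $S\subsetneq D\subset K$ and put $\mu=w_{D\setminus S}\Pp_S(B^S_D)$. Let
\[
H=\sum_T\one_{B^S_T},\qquad H'=\sum_T\one_{B^S_T}\one_{\{Q_T>\kappa_1\}},
\]
where $T$ ranges over the sets of the type of $D$ with $S\subset T\subset W^*$. The induction hypothesis gives $\E_SH'\ge\kappa_1\E_SH\ge\kappa\mu$. Moreover,
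\[
\E_S[H^2]=\sum_{T,T'}\E_S\big[\one_{B^S_T}\Pp_{T\cap T'}(B^S_{T'})\big]\le C\mu(1+\mu).
\]
Indeed, the pairs with $T\cap T'=S$ contribute at most $C\mu^2$. For given $T$ and $R=T\cap T'\ne S$, there are at most $Cw_D/w_R$ choices of $T'$, and \eqref{eq:section} applies. Hence $\Pp_S(H'>0)\ge\kappa\mu/(1+\mu)$ by the Cauchy--Schwarz inequality. Maximizing over $D$ gives
\begin{equation}\label{eq:step1}
\Pp_S\Big(\max_{S\subsetneq T\subset W^*}Q_T>\kappa_1\Big)\ge\kappa\min(1,\pi_S).
\end{equation}

\emph{Step 2.} On $B_S\cap\{\pi_S\le1/2\}$, we have $\|f^S\|_S^2\ge1/2$. By Lemma~\ref{lem:trunc}, we can apply Lemma~\ref{lem:mom} on this event with $\Lambda=C\|f^S\|_S$. The Paley--Zygmund inequality then gives $\Pp_S(\Sigma_S^{f^S}(W^*)^2>\kappa_2)\ge\kappa_2$ for a constant $\kappa_2\in(0,1)$. By the first part of Lemma~\ref{lem:trunc},
\[
\Pp_S(Q_S>\kappa_2)\ge\kappa_2-2^k\pi_S .
\]
This proves \eqref{eq:visible} where $\pi_S\le2^{-k-1}\kappa_2$. Elsewhere, \eqref{eq:visible} follows from \eqref{eq:step1} and $Q_S\ge Q_T$. The induction is complete.

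\emph{Step 3.} For $S=\emptyset$, \eqref{eq:step1} is the first bound in \eqref{eq:cost}. The second follows from $Q_*\le Q_\emptyset$ and Lemma~\ref{lem:square}.

Let $\Delta=\E\min(1,(U^f)^2)$ and $X=U^{f^\emptyset}$. Then $\Delta\le2^k\pi_\emptyset+\E X^2$, which gives the upper bound on $\Delta$ in \eqref{eq:two}. For the lower bound, note that $B_\emptyset$ is deterministic. If it occurs, then $\Delta\ge\kappa$ by \eqref{eq:visible} and Lemma~\ref{lem:square}. If it does not, then $\pi_\emptyset\le C\Delta$ by \eqref{eq:cost}, and $\E X^4\le C_1\E X^2$ with a constant $C_1\ge1$ by Lemmas~\ref{lem:trunc} and~\ref{lem:mom}. Thus $\E[X^2;X^2>2C_1]\le\frac12\E X^2$, and
\[
\E X^2\le4C_1\E\min(1,X^2)\le C(\Delta+\pi_\emptyset)\le C\Delta .
\]
Together with \eqref{eq:norm}, this proves \eqref{eq:two}.
\end{proof}

\section{Proofs of the results presented in Section~\ref{sec:clt}}\label{app:clt}

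\subsection{Existence of admissible sequences}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Under \eqref{C}, take $g'_N=h_N$. Properties (A1)--(A3) follow from Lemma~\ref{lem:trunc} and \eqref{eq:norm}.

Now suppose that $X_N=(U^h_N-b_N)/a_N$ converges in distribution to $Z$, with $\E Z=0$ and $\E Z^2=1$. For an integer $t\ge1$, let $f_{N,t}$ be the truncation of $h-b_N$ at level $ta_N$. Let $\pi_{N,t}$ be its cost, and $X_{N,t}=U_N^{f_{N,t}}/a_N$. With $\kappa\le1$ from \eqref{eq:cost}, put $\tau_t=t^2\Pp(|Z|\ge\kappa t)$, which tends to $0$. By Proposition~\ref{prop:two}, there is a $t_0$ such that, for $t\ge t_0$,
\[
\limsup_N\pi_{N,t}\le C\tau_t/t^2<1,\qquad\limsup_N\|f_{N,t}\|_N/a_N\le C .
\]
For such $t$ and large $N$, Lemma~\ref{lem:trunc} gives $\|f_{N,t}\|_{S,N}\le Cta_N$ for all $S$. Lemma~\ref{lem:mom} then gives $\E X_{N,t}^4\le Ct^2$.

Write $[x]_t=\max(-t,\min(x,t))$. We have $\E[X_N]_t^4\to\E[Z]_t^4\le t^2$. The variables $X_{N,t}$ and $[X_N]_t$ differ with probability at most $2^k\pi_{N,t}+\Pp(|X_N|>t)$. The Cauchy--Schwarz inequality therefore yields
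\[
\limsup_N\E\big[(X_{N,t}-[X_N]_t)^2\big]\le C\sqrt{\tau_t}.
\]
Also, $([X_N]_s,[X_N]_t)$ converges to $([Z]_s,[Z]_t)$ in distribution and with all moments, and $[Z]_t\to Z$ in $L^2$. So there are numbers $\epsilon_t\to0$ such that, for any integers $s\ge t\ge t_0$ and all large $N$,
\[
\pi_{N,t}+|\E X_{N,t}|+|\E X_{N,t}^2-1|+\E[(X_{N,s}-X_{N,t})^2]\le\epsilon_t .
\]
Choose integers $t_N\to\infty$ so slowly that, for large $N$, this holds simultaneously for all $t_0\le t\le s\le t_N$. Then $g_N=b_N+f_{N,t_N}$ satisfies (A1), (A2) and $\E g_N-b_N=o(a_N)$. By \eqref{eq:norm}, it satisfies (A3) with $g'_N=f_{N,t}$ for a large fixed $t$.
\end{proof}

\subsection{Comparison of sample sizes}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Put $\theta_N=\E g_N$. By \eqref{eq:var} and regular variation, for $e\in\mathbb D$ and fixed $\lambda>1$,
\begin{equation}\label{eq:scale}
\sigma_M(g^{(e)})=\big((N/M)^{e/2}+o(1)\big)\,\sigma_N(g^{(e)}),
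\end{equation}
uniformly in $g\in L^2$ and $N\le M\le\lambda N$. For such $M$, the seminorms $\|\cdot\|_{S,M}$ and $\|\cdot\|_{S,N}$ are comparable up to constants depending on $\lambda$.

\emph{Step 1: the kernels change slowly.} We claim that, uniformly in $N\le M\le\lambda N$,
\begin{equation}\label{eq:slow}
\|g_M-g_N\|_N=o(a_N).
\end{equation}
It suffices to treat an arbitrary sequence $M=M_N$ in this range. Let $\bar a=\max(a_N,a_M)$ and
\[
D_N=\big\{(U_N^{g_N}-\theta_N)-(U_N^{g_M}-\theta_M)\big\}/\bar a .
\]
By (A3) and Lemma~\ref{lem:mom}, $(D_N)$ can be approximated arbitrarily well in $L^2$, for large $N$, by sequences bounded in $L^4$. So $(D_N^2)$ is uniformly integrable. Since $W_N\subset W^*_M$ for large $N$, (A1) shows that $D_N$ equals the constant $(\theta_M-\theta_N)/\bar a$ outside an event $G_N$ with $\Pp(G_N)\to0$. We have $\E[D_N^2;G_N]\to0$ and $\E D_N=0$. Hence this constant tends to zero, and $D_N\to0$ in $L^2$.

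Thus $\|g_M-g_N\|_N=o(\bar a)$. By (A2) and \eqref{eq:scale}, $a_M\le(1+o(1))\sigma_N(g_M)\le a_N+o(\bar a)$. So $\bar a\sim a_N$, which proves \eqref{eq:slow}.

\emph{Step 2: one degree dominates.} Let $x_e(N)=\sigma_N(g_N^{(e)})$. Then $\sum_ex_e(N)^2\sim a_N^2$. By \eqref{eq:scale} and \eqref{eq:slow},
\begin{equation}\label{eq:rec}
x_e(M)=(N/M)^{e/2}x_e(N)+o(a_N)\qquad\text{uniformly in }N\le M\le\lambda N .
\end{equation}
We argue as in Poincar\'e's theorem on linear recurrences. Let $d$ be the smallest degree for which $x_d(2^l)/a_{2^l}$ does not tend to zero. Let $y_l=\max_{e>d}x_e(2^l)$, with $y_l=0$ if there is no such $e$. Then $x_d(2^l)+y_l\asymp a_{2^l}$ for large $l$, and $u_l=x_d(2^l)/(x_d(2^l)+y_l)$ satisfies $\limsup u_l>0$. By \eqref{eq:rec}, there is a $\tau\in(0,1)$ such that
\[
u_{l+1}\ge\Psi(u_l)-o(1),\qquad\Psi(u)=\frac{u}{u+\tau(1-u)} .
\]
The function $\Psi$ is continuous and increasing, with $\Psi(u)>u$ on $(0,1)$. Fix $0<u_-<\limsup u_l$ and $u_+\in(u_-,1)$. There is an $\epsilon>0$ such that, for large $l$, $u_l\ge u_-$ implies $u_{l+1}\ge\min(u_l,u_+)+\epsilon$. So $u_l\ge u_+$ eventually. As $u_+$ is arbitrary, $u_l\to1$.

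Using \eqref{eq:rec} between consecutive powers of two, we obtain $x_d(N)\sim a_N$ and $x_e(N)=o(a_N)$ for $e\ne d$. Then \eqref{eq:rec} shows that $(a_N)$ is regularly varying with index $-d/2$.

\emph{Step 3: the centering.} By \eqref{eq:slow}, $\theta_M-\theta_{2^l}=o(a_{2^l})$ uniformly in $2^l\le M\le2^{l+1}$. Also $a_{2^{l+1}}/a_{2^l}\to2^{-d/2}<1$. Summing over $l$ shows that $\theta_N$ has a limit $\theta$ and that $\theta_N-\theta=o(a_N)$. With Step 2, this gives
\begin{equation}\label{eq:pure}
\|g_N-\theta-g_N^{(d)}\|_N=o(a_N).
\end{equation}

\emph{Step 4: small conditional norms.} Fix $\delta>0$, and take $t$ and $(g'_N)$ from (A3). Fix $\lambda>1$, and set $M=\lceil N/\lambda\rceil$ and $\tilde g_N=(g'_M)^{(d)}$. Thus we use at size $N$ a kernel built for a much smaller size. We have $a_M\sim\lambda^{d/2}a_N$. Apply \eqref{eq:scale} and \eqref{eq:slow} with the roles of $M$ and $N$ exchanged. For large $N$, this gives
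\[
\sigma_N(g_N^{(d)}-\tilde g_N)\le2\lambda^{-d/2}\sigma_M(g_N-g'_M)\le C\lambda^{-d/2}\delta a_M\le C\delta a_N,
\]
where $C$ does not depend on $\lambda$ or $\delta$.

Next let $S\ne\emptyset$ and $\deg T=d$. Inequality \eqref{eq:chi}, with empty base set and dimensions $(m_M,n_M)$, gives
\[
\E_S[(\pr_Tg'_M)^2]=\E_{S\cap T}[(\pr_Tg'_M)^2]\le C\,w_{S,M}\,w_{T,M}\,t^2a_M^2 .
\]
Since $\E_R\pr_Tg'_M=0$ unless $T\subset R$, it follows that, for large $N$,
\[
\|\pr_Tg'_M\|_{S,N}^2\le C\,\frac{w_{S,M}\,w_{T,M}}{w_{S,N}\,w_{T,N}}\,t^2a_M^2\le C\lambda^{-\min(\alpha,\beta)}t^2a_N^2 .
\]
Summing the seminorms over $T$ and taking $\lambda$ large, we get $\|\tilde g_N\|_{S,N}\le\delta a_N$ for all $S\ne\emptyset$ and large $N$. By \eqref{eq:pure}, also $\|g_N-\theta-\tilde g_N\|_N\le C\delta a_N$ for large $N$. Letting $\delta=\delta_N$ tend to zero slowly enough completes the proof.
\end{proof}

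\subsection{Normal approximation of the dominant component}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Write $X=\tilde X_N$, so that $\E X=0$ and $\E X^2\to1$. If $d$ is linear, the representation \eqref{eq:linear} expresses $X$ as a sum of independent centered variables bounded by $k\delta_N$. Lindeberg's theorem applies.

The other case is a version of de Jong's theorem \cite{dJ}. We prove it with the exchangeable pairs of \cite{DP} and the spectral argument of \cite{Led,ACP}, with nodes in place of independent coordinates.

The operators $\nabla_v=\mathrm{Id}-\E_{W\setminus\{v\}}$, $v\in W$, are commuting orthogonal projections of $L^2(\A_W)$. Put $\mathcal L=\sum_v\deg(v)\nabla_v$, where $\deg(v)$ is $\alpha$ for a row and $\beta$ for a column. Then $\mathcal LX=dX$. An $\A_T$-measurable function lies in the sum of the eigenspaces of $\mathcal L$ with eigenvalues in $[0,\deg T]$. Hence $X^2$ involves only eigenvalues in $[0,2d]$.

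Let $X+\Delta_v$ be obtained from $X$ by resampling all the variables attached to $v$. The conditional mean of $\Delta_v^2$ given $\A_W$ is $2X\nabla_vX-\nabla_v(X^2)$. Therefore
\[
\Gamma:=\tfrac12\sum_v\deg(v)\,\E[\Delta_v^2\mid\A_W]=(d-\tfrac12\mathcal L)X^2 .
\]
Expanding $X^2$ in eigenfunctions gives
\begin{equation}\label{eq:gamma}
\E\Gamma=d\,\E X^2,\qquad\V[\Gamma]\le d\,\Cov(X^2,\Gamma).
\end{equation}
Up to a bounded factor, $\Delta_v$ is the difference of two copies of $\Sigma^{\tilde g_N}_{\{v\}}(W)/a_N$. So Lemma~\ref{lem:mom} gives $\sum_v\E\Delta_v^4\le C\delta_N^2$ for large $N$. As $\sum_v\E\Delta_v^2=O(1)$, we also have $\sum_v\E|\Delta_v|^3\to0$.

The pair $(X,X+\Delta_v)$ is exchangeable, and $\E[\Delta_v\mid\A_W]=-\nabla_vX$. Thus, for continuous $\psi$,
\begin{equation}\label{eq:stein}
d\,\E[X\psi(X)]=\tfrac12\sum_v\deg(v)\,\E\big[\Delta_v\big(\psi(X+\Delta_v)-\psi(X)\big)\big].
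\end{equation}
For $\psi(x)=x^3$, use the identity $y^3-x^3=(y-x)\{\frac32(x^2+y^2)-\frac12(y-x)^2\}$ and exchangeability to get
\[
d\,\E X^4=3\,\E[X^2\Gamma]-\tfrac14\sum_v\deg(v)\,\E\Delta_v^4 .
\]
If $\E X^4\to3$, it follows that $\Cov(X^2,\Gamma)\to0$. Then $\Gamma\to d$ in $L^2$ by \eqref{eq:gamma}.

Finally, take $\psi(x)=\exp(\mathrm iux)$ in \eqref{eq:stein}. Taylor's formula gives $\E[X\exp(\mathrm iuX)]=\mathrm iu\,\E\exp(\mathrm iuX)+o(1)$. Since $X$ is bounded in $L^2$, the characteristic function $\varphi$ of any subsequential limit satisfies $\varphi'(u)=-u\varphi(u)$. That limit is therefore $\mathcal N(0,1)$.
\end{proof}

\end{document}
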